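# Minimax Estimation of Event-Free Survival When Participants with a Prior Nonfatal Event Are Excluded from a Prevalent Cohort

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohort studies often record deaths exactly but detect a nonfatal event only at visits. Lu et al. (2026) estimate event-free survival from such data when people enter the study after disease onset. Their design enrolls every survivor, whereas many studies exclude those who have already had the nonfatal event. We ask what this exclusion costs and which supplemental data can repair it. For every set of entry and visit dates with a minimum gap between visits, we find the minimax risk for event-free survival and its restricted mean, up to constants that do not depend on the dates, and we construct estimators that attain it. With $n$ prevalent participants, $m$ incident participants, and anniversary visits in windows of half-width $\sigma$, the risk for the restricted mean has order
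$$\min\Big\{1,\ \frac1{\sigma\sqrt n}+\frac1{n^{1/3}+\sqrt m}\Big\}.$$
Neither a death-only incident cohort nor the number of people excluded improves this rate alone. When both are available, death-only participants count toward $m$. We also give sharp bounds under exactly periodic visits, where identification fails. For a prevalent cohort with fixed visit times, the best rates with two, three, and four or more rationally independent times are $n^{-1/4}$, $(\log n/n)^{1/3}$, and $n^{-1/3}$.

## 1 Introduction

Event-free survival (EFS) measures how long a patient remains alive and free of a nonfatal event, such as dementia, after an index event. Death dates are usually known, while the nonfatal event is found only at an examination. Eaton et al. (2022) call this component-wise censoring and give kernel estimators of the EFS probability and the event-free restricted mean survival time (EF-RMST). Lu et al. (2026) extend them to prevalent cohorts, obtain a root-$n$ limit for the EF-RMST, and show how incident and death-only cohorts can be added.

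In the design of Lu et al., being alive is enough for enrollment. Some participants have therefore reached the endpoint before they enter, and they contribute no event-free follow-up. Many protocols exclude such people. It is natural to ask how much information is lost by excluding them, and whether the supplemental cohorts can replace it.

When onset dates are available, several authors have used prevalent cases to improve estimation (Saarela, Kulathinal, and Karvanen, 2009; Zucker and Gorfine, 2026). With intermittent assessment, excluding them produces left-truncated, interval-censored data. For such data, Turnbull (1976) and Hudgens (2005) study the nonparametric maximum likelihood estimator, and Pan and Chappell (1999) show that it can be inconsistent. We know of no minimax rates for this setting. Without truncation, Geskus and Groeneboom (1999) establish root-$n$ estimation of smooth functionals, and Polyanskiy and Wu (2019) characterize minimax rates for one or two inspections by a modulus of continuity. The latter argument relies on linearity of the data distribution in the event time distribution, which is lost on conditioning on event-free entry.

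In this paper, we determine the minimax risk under event-free enrollment for arbitrary dates with separated visits. We then evaluate it for planned schedules, with and without supplemental data. The main step is to reduce the problem to a linear one, with an error bound that is uniform over all arrangements of the dates.

Several tools are borrowed. The linear problem is solved by the optimal recovery argument of Donoho (1994), and the reduction uses a sample-split one-step correction (Schick, 1986). The link between measured differences and electrical networks, including the role of lattice dimension, is known for estimation on graphs (Barooah and Hespanha, 2007; Hendrickx, Olshevsky, and Saligrama, 2019). Badly approximable numbers play a related role in deconvolution (Johnstone and Raimondo, 2004).

## 2 Methods

### 2.1 Event-free enrollment and supplemental cohorts

Time is measured from the index event. Let $D^0$ be the time to death and $T^0\le D^0$ the time to the first of the nonfatal event and death. Write $P$ for their joint law, and put
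$$p(t)=P(T^0>t),\qquad S(t)=P(D^0>t),\qquad \Lambda=-\log p,\qquad \mu(t)=\int_0^tp(x)\,dx.$$
The model $\mathcal P$ consists of all laws under which both times are positive and have hazards at most $M$ on $[0,\tau]$. Their dependence is otherwise unrestricted.

Survivors are screened until $n$ event-free people have been enrolled. The *screening count* $N$ is the number screened, so $N-n$ people are excluded. The count is treated as unavailable unless stated otherwise. The study may also have $m$ incident participants, who enter at time 0, and $m_{DO}$ death-only incident participants.

The population entry time is independent of $(T^0,D^0)$ and has an unknown law $G$. Entry times of enrolled prevalent participants have law $dH\propto p\,dG$, supported on $[0,b]$. Since $G$ is unrestricted, every $H$ is compatible with every $P$. A screened person is enrolled with probability $q=\int p\,dG/\int S\,dG$. Thus $N$ is negative binomial and independent of the enrolled data, and
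$$E(N/n)=1/q=\int Se^{\Lambda}\,dH.\tag{1}$$

### 2.2 Event times and visit schedule

Each prevalent or incident participant has entry, appointment, and censoring dates
$$L_i=V_{i0}<V_{i1}<\dots<V_{iK_i}\le C_i\le\tau,\qquad V_{ik}-V_{i,k-1}\ge\eta>0.$$
We observe these dates, $\min(D_i,C_i)$, $I(D_i\le C_i)$, and $Z_{ik}=I(T_i>V_{ik})$. An appointment that falls after death has $Z_{ik}=0$. If such dates were not recorded but the scheduling law is known, drawing them from their conditional law gives data with the same distribution.

For a function $\gamma$, write $\nabla_{ik}\gamma=\gamma(V_{ik})-\gamma(L_i)$. Given the dates,
$$\rho_{ik}=E(Z_{ik})=\exp(-\nabla_{ik}\Lambda).$$
Each visit therefore measures a difference of two values of $\Lambda$. To estimate $\Lambda$ itself, these differences must be linked back to $\Lambda(0)=0$.

### 2.3 Proposed estimators

We first compute a pilot estimate of $\rho_{ik}$, separately for each $k$. Place the points $(L_i,V_{ik})/\tau$ in the unit square. Order them so that the points of every dyadic square are consecutive, and assign them alternately to two folds. Call a dyadic square of side $h$ *full* if it contains at least $2h^{-2}$ points.

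Let $\hat\rho_{ik}$ be the average of $Z_{jk}$ over the points of the opposite fold in the smallest full square containing point $i$, clipped to $[e^{-M\tau},1]$. If there is only one point, set $\hat\rho_{ik}=1$. Define
$$W_{ik}=-\log\hat\rho_{ik}-(Z_{ik}-\hat\rho_{ik})/\hat\rho_{ik}.$$

For a finite signed measure $\nu$ on $[0,\tau]$, we estimate $\int\Lambda\,d\nu$ by $\hat I(\nu)=\sum_{i,k}\phi_{ik}W_{ik}$. The weights minimize the strictly convex function $B_\nu(\phi)^2+\|\phi\|_2^2$, where
$$B_\nu(\phi)=\int_0^\tau\Big|\nu((x,\tau])-\sum_{i,k}\phi_{ik}I(L_i\le x<V_{ik})\Big|\,dx.$$
With $e_t$ the point mass at $t$, the estimated EFS probability is $\hat p(t)=\exp[-\max\{0,\hat I(e_t)\}]$.

Let $\nu_s$ be Lebesgue measure on $[0,s]$, and let $\mathcal L$ be the set of nondecreasing $M$-Lipschitz functions on $[0,\tau]$ that vanish at 0. The estimated EF-RMST is $\hat\mu(t)=\int_0^te^{-\hat\Lambda(x)}dx$, where $\hat\Lambda$ minimizes, over $\lambda\in\mathcal L$,
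$$\Big|\hat I(\nu_t)-\int\lambda\,d\nu_t\Big|+\int_0^t\Big|\hat I(\nu_s)-\int\lambda\,d\nu_s\Big|\,ds.\tag{2}$$

### 2.4 Proposed estimator with supplemental data

Suppose that both $N$ and a death-only cohort are available, and let $t\le b$. We then use the visits only to estimate $\Lambda$ up to an additive constant, and recover the constant from (1).

Put $\nu_s^\circ=\nu_s-(s/b)\nu_b$. Let $\check\Lambda$ minimize (2) with each $\nu_s$ replaced by $\nu_s^\circ$ and the outer integral taken over $[0,b]$. With $\hat S$ the empirical survival function of the death-only cohort, define
$$\check\mu(t)=\Big\{\int_0^te^{-\check\Lambda(x)}dx\Big\}\ \frac1N\sum_{i=1}^n\hat S(L_i)e^{\check\Lambda(L_i)},\tag{3}$$
where the sum runs over the prevalent participants.

## 3 Minimax and Identification Properties

Let $\Gamma$ be the set of 1-Lipschitz functions on $[0,\tau]$ that vanish at 0. Define
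$$\mathcal E(\gamma)=\sum_{i,k}(\nabla_{ik}\gamma)^2,\qquad \omega(\nu)=\sup\Big\{\int\gamma\,d\nu:\ \gamma\in\Gamma,\ \mathcal E(\gamma)\le1\Big\}.$$
Here $\mathcal E$ is the energy of a network that joins each entry date to that participant's appointments. The quantity $\omega$ depends only on the dates.

**Theorem 1.** *Under (A1) and (A2) in the appendix, there are constants $c,C>0$, depending only on $M,\tau,\eta$, such that for every sample size, every set of dates, and $0<t\le\tau$,*
$$c\,\omega(\nu_t)\le\inf_{\tilde\mu}\sup_{P\in\mathcal P}E|\tilde\mu-\mu(t)|\le\sup_{P\in\mathcal P}E|\hat\mu(t)-\mu(t)|\le C\,\omega(\nu_t).$$
*Expectations are conditional on the dates. The same inequalities hold for $p(t)$ and $\hat p(t)$ with $\omega(e_t)$ in place of $\omega(\nu_t)$. The lower bounds hold even if the estimator is given the true $S$.*

Under exactly periodic visits, every function with the same period has zero energy, and identification can fail. Exact death times restrict this ambiguity but need not remove it.

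To describe what remains, treat all values of $D^0$ beyond $\tau$ as the single value $\infty$. Suppose that, for a bounded $\alpha\ge0$,
$$P(T^0>x\mid D^0=u)=\exp\Big\{-\int_0^x\alpha(s\mid u)\,ds\Big\},\qquad x<u,\ x\le\tau.\tag{4}$$
For $0\le x\le1$, let
$$\underline\alpha(x)=\min_{j\ge0:\ x+j\le\tau}\ \operatorname*{ess\,inf}_{u>x+j}\alpha(x+j\mid u),\qquad A(x)=\int_0^x\underline\alpha(s)\,ds,$$
where $j$ is an integer and the essential infimum refers to the law of $D^0$.

**Theorem 2.** *Assume (A1) to (A3) and (4), with $b\ge1$. Suppose that visits occur at all times $L_i+k\le\tau$, $k=1,2,\dots$, and that $C_i=\tau$. Among laws with bounded hazards, with no bound specified, the EFS curves compatible with the distribution of the data are exactly*
$$pe^{-\gamma},\qquad \gamma\ \text{Lipschitz and 1-periodic},\quad\gamma(0)=0,\quad\gamma'\ge-\underline\alpha\ \text{a.e. on }[0,1].$$
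*The compatible values of $\mu(t)$ form an interval with endpoints $e^{-A(1)}\mu^+(t)$ and*
$$\mu^+(t)=\int_0^tp(x)e^{A(x-\lfloor x\rfloor)}dx.$$
*Adding incident and death-only incident cohorts leaves these sets unchanged.*

For example, if the latent nonfatal event time is independent of death and has constant hazard $a$ per visit interval, the ratio of the endpoints is $e^a$ for every $t$.

## 4 Application to Planned Visit Schedules

We now let the dates be random with a fixed distribution, and write $R=\inf_{\tilde\mu}\sup_{P\in\mathcal P}E|\tilde\mu-\mu(t)|$.

### 4.1 Anniversary visits

Let $V_{ik}=L_i+k+\sigma\xi_{ik}$, where $|\xi_{ik}|\le1$ and $0\le\sigma\le1/3$. The first simulation scenario of Lu et al. has windows of this kind, with $\sigma\approx1/4$.

**Theorem 3.** *Assume (A1) to (A4). The following hold with constants independent of $n\ge1$, $m$, $m_{DO}$, and $\sigma$, where $1/0=\infty$.*

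*(a) Without the screening count, whatever the value of $m_{DO}$,*
$$R\asymp\min\Big\{1,\ \frac1{\sigma\sqrt n}+\frac1{n^{1/3}+\sqrt m}\Big\}.$$
*This rate is attained by $\hat\mu(t)$.*

*(b) With the screening count,*
$$R\asymp\min\Big\{1,\ \frac1{\sigma\sqrt n}+\frac1{n^{1/3}+\sqrt{m+m_{DO}}}\Big\}.$$
*This rate is attained by $\check\mu(t)$ if $\sqrt{m_{DO}}>n^{1/3}+\sqrt m$, and by $\hat\mu(t)$ otherwise.*

*(c) If the entry time and event status of everyone screened are recorded, then $R\le C(n^{-1/2}+m_{DO}^{-1/2})$ for every $\sigma$, including $\sigma=0$.*

Part (c) uses information that the design of Lu et al. provides, and serves as the benchmark. Take $m=0$, $m_{DO}=n$, and a fixed $\sigma>0$. Exclusion slows the rate from $n^{-1/2}$ to $n^{-1/3}$, and recording the single integer $N$ restores $n^{-1/2}$. Without the death-only cohort, $N$ leaves the rate at $n^{-1/3}$.

The term $1/(\sigma\sqrt n)$ is unaffected by $m$, $m_{DO}$, and $N$. After exclusion, closer adherence to the visit schedule makes estimation harder.

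### 4.2 Fixed visit times

Let $V_{ik}=L_i+v_k$ for fixed $0<v_1<\dots<v_K$. Let $d$ be the dimension of the span of $v_1,\dots,v_K$ over the rationals. Define $\epsilon_n$ as follows.

| $d$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $\epsilon_n$ | $1$ | $n^{-1/4}$ | $(\log n/n)^{1/3}$ | $n^{-1/3}$ |

Write $\|x\|$ for the maximum-norm distance from $x$ to the integer lattice. A vector $\theta\in\mathbb R^r$ is *badly approximable* if $\inf_{j\ge1}j^{1/r}\|j\theta\|>0$.

**Theorem 4.** *Assume (A1) to (A3) and (A5), with $m=0$, no screening count, and arbitrary $m_{DO}$. For every schedule, $R\ge c\,\epsilon_n$ for large $n$.*

*Let $d_0=\min(d,4)\ge2$. Suppose that $d_0$ of the times $v_k$, say $w_1,\dots,w_{d_0}$, are at most $b$, and that $(w_2/w_1,\dots,w_{d_0}/w_1)$ is badly approximable. Then $R\asymp\epsilon_n$, and $\hat\mu(t)$ attains this rate.*

A vector $\theta$ is badly approximable if $1,\theta_1,\dots,\theta_r$ is a basis of a real number field (Schmidt, 1980, Chapter II). For $b\ge4$, the schedules $(1,\sqrt5)$, $(1,2^{2/3},2^{4/3})$, and $(1,\sqrt3,\sqrt5,\sqrt{15})$ therefore attain the three nontrivial rates.

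## 5 Discussion

People who have already had the nonfatal event provide a direct comparison between each entry time and time zero. Excluding them has two costs. Periodic components of $\Lambda$ can then be seen only through irregularity in the visits. The overall level of $\Lambda$ can be seen only through participants who enter near time zero. A screening count combined with a death-only cohort removes the second cost. A screening log that includes index dates, combined with the same cohort, removes both. Neither requires any follow-up of the excluded people.

The results have limitations. They determine risks up to constants, and we have not studied numerical performance or confidence intervals. The estimators use a known hazard bound $M$, and further smoothness could change the exponents. The minimum gap between visits rules out Poisson schedules. Finally, $G$ is unrestricted. If it is known, or is shared with a death-only *prevalent* cohort, the entry times carry additional information, and that is a different model.

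## Appendix

### A Regularity Conditions

**(A1)** $P\in\mathcal P$, and $M$ is known.

**(A2)** The dates are recorded and satisfy the inequalities of Section 2.2. Given the dates, the pairs $(T_i,D_i)$ are independent with laws $P(\cdot\mid T^0>L_i)$.

**(A3)** Dates are independent across participants, and their distribution is held fixed as $P$ varies. The law $H$ is supported on $[0,b]$, where it has a strictly positive Lipschitz density. Death-only participants form an independent sample from the law of $D^0$ and are followed to a common time in $[b,\tau]$.

**(A4)** Each participant has $K$ appointments as in Section 4.1. The vectors $(\xi_{i1},\dots,\xi_{iK})$ are i.i.d. and independent of the entry times, and $\xi_{i1}$ has a density bounded away from zero on $[-1,1]$. Also $1\le t\le b$ and $b+K+1/3\le\tau$.

**(A5)** Appointments are as in Section 4.2, with $0<t\le b$ and $b+v_K\le\tau$.

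### B Proofs of Theorems 1 to 4

The constants $c,C$ may change from line to line. For lower bounds we use the two-point inequality (Tsybakov, 2009, Theorem 2.2): if two data distributions have Kullback–Leibler divergence at most $\kappa_0$ and their targets differ by $s$, the minimax absolute error is at least $se^{-\kappa_0}/8$.

#### B.1 Proof for Theorem 1

**Lemma 1.** *For any weights $\phi$ that depend only on the dates,*
$$E\Big\{\sum_{i,k}\phi_{ik}(W_{ik}-\nabla_{ik}\Lambda)\Big\}^2\le C\|\phi\|_2^2.$$

*Proof.* Since $k\le\tau/\eta$, it suffices to treat one $k$, which we drop from the notation. The case of a single point follows from boundedness. Otherwise the unit square is full. Let $h_i$ be the side of the smallest full square containing point $i$.

That square has at least $h_i^{-2}$ points in each fold, and $|\rho_j-\rho_i|\le2M\tau h_i$ within it. The fourth-moment bound for averages of independent bounded variables gives $E(\hat\rho_i-\rho_i)^4\le Ch_i^4$.

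The child square containing point $i$ is not full, so it holds fewer than $8h_i^{-2}$ points. The parent of a full square is full, so these children are maximal non-full squares, and distinct ones are disjoint. A child of side $h/2$ contributes at most $8h^2$, or 32 times its area, to $\sum_ih_i^4$. Hence $\sum_ih_i^4\le32$, and for every arrangement of the dates,
$$E\sum_i(\hat\rho_i-\rho_i)^4\le C.\tag{5}$$

By Taylor's theorem,
$$W_i+\log\rho_i=-(Z_i-\rho_i)/\hat\rho_i+r_i,\qquad|r_i|\le C(\hat\rho_i-\rho_i)^2.$$
Given the outcomes in one fold, the leading terms in the other fold are independent, centered, and bounded. Their weighted sum thus has second moment at most $C\|\phi\|_2^2$. The Cauchy–Schwarz inequality and (5) give the same bound for $\sum_i\phi_ir_i$. ∎

*Upper bounds.* Writing $\gamma(x)=\int_0^x\gamma'$ shows that
$$B_\nu(\phi)=\sup_{\gamma\in\Gamma}\Big\{\int\gamma\,d\nu-\langle\phi,\nabla\gamma\rangle\Big\}.$$
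The expression $\int\gamma\,d\nu-\langle\phi,\nabla\gamma\rangle+\|\phi\|_2$ is continuous, affine in $\gamma$, and convex in $\phi$, and $\Gamma$ is compact and convex. Its infimum over $\phi$ is $\int\gamma\,d\nu$ if $\mathcal E(\gamma)\le1$, and $-\infty$ otherwise. The minimax theorem (Sion, 1958) gives
$$\inf_\phi\{B_\nu(\phi)+\|\phi\|_2\}=\omega(\nu).\tag{6}$$
The chosen weights therefore satisfy $B_\nu(\phi)^2+\|\phi\|_2^2\le\omega(\nu)^2$. Since $\pm\Lambda/M\in\Gamma$, Lemma 1 yields
$$E\Big|\hat I(\nu)-\int\Lambda\,d\nu\Big|\le MB_\nu(\phi)+C\|\phi\|_2\le C\omega(\nu).\tag{7}$$
This proves the bound for $\hat p(t)$.

Next, let $w,f_1,f_2$ be bounded Lipschitz functions on $[0,s]$, and put $F(x)=\int_0^x(f_1-f_2)$. Then $w(e^{f_1}-e^{f_2})=gF'$, where $g=w\int_0^1e^{uf_1+(1-u)f_2}du$ is bounded and Lipschitz. Integration by parts gives
$$\Big|\int_0^sw(e^{f_1}-e^{f_2})\Big|\le C\Big\{|F(s)|+\int_0^s|F|\Big\},\tag{8}$$
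where $C$ depends only on the bounds and Lipschitz constants.

Apply (8) with $s=t$, $w=1$, $f_1=-\hat\Lambda$, and $f_2=-\Lambda$. By the triangle inequality, the expression in braces is at most twice the value of (2) at $\lambda=\Lambda$. So (7) gives $E|\hat\mu(t)-\mu(t)|\le C\sup_{s\le t}\omega(\nu_s)$. Replacing $\gamma$ by $|\gamma|$ preserves $\Gamma$ and does not increase $\mathcal E$, so this supremum equals $\omega(\nu_t)$.

*Lower bounds.* Let $P$ satisfy (4), and let $\gamma$ be Lipschitz with $\gamma(0)=0$ and $\alpha+\gamma'\ge0$. Define $P_\gamma$ by keeping the law of $D^0$ and replacing $\alpha$ by $\alpha+\gamma'$ in (4). The remaining conditional mass is placed at $T^0=D^0$.

**Lemma 2.** *The EFS curve of $P_\gamma$ is $pe^{-\gamma}$. If $\mathcal E(\gamma)=0$, the data have the same law under $P_\gamma$ and $P$. If $\alpha\ge a>0$ and $|\gamma'|\le a$, the divergence between these laws is at most $C\mathcal E(\gamma)$, where $C$ depends on $a,\tau,\eta$.*

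*Proof.* For every measurable set $J$,
$$P_\gamma(T^0>x,\ D^0\in J)=e^{-\gamma(x)}P(T^0>x,\ D^0\in J).$$
This gives the EFS curve and shows that the law of $D^0$ given $T^0>L_i$ is unchanged.

Now condition on $D_i$. The variable $Z_{ik}$ is zero unless $D_i>V_{ik}$ and $T_i>V_{i,k-1}$. In that case it is Bernoulli with some mean $\rho$ under $P$ and mean $\rho e^{-y}$ under $P_\gamma$, where $y=\gamma(V_{ik})-\gamma(V_{i,k-1})$. If $\mathcal E(\gamma)=0$, every $y$ is zero.

If $\alpha\ge a$, then $\rho\le e^{-a\eta}$, so the Bernoulli divergence is at most $\rho(e^{-y}-1)^2/(1-\rho)\le Cy^2$. The sum of all the $y^2$ is at most $4\mathcal E(\gamma)$, and the chain rule completes the proof. ∎

From now on, let $a=M/6$. For $0\le a'\le a$, let $P^{a'}$ be the law with $T^0=\min(U,D^0)$, where $U$ and $D^0$ are independent exponential variables with rates $a$ and $a'$. It satisfies (4) with $\alpha=a$.

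Take $\gamma\in\Gamma$ with $\mathcal E(\gamma)\le1$, and perturb $P^{a'}$ by $a|\gamma|$. The two laws belong to $\mathcal P$ and have the same $S$. By Lemma 2, the data distributions have bounded divergence, and the EFS curves differ by $p(1-e^{-a|\gamma|})\ge c|\gamma|$. The two-point inequality and a supremum over $\gamma$ give both lower bounds. ∎

Taking $a'=0$ shows that Theorem 1 also holds for ordinary left-truncated, interval-censored data with no deaths.

#### B.2 Proof for Theorem 2

Each listed $\gamma$ defines a law $P_\gamma$ with bounded hazards. It has zero energy for all entry times, including 0, and it preserves $S$. By Lemma 2, it is compatible with the data from all three cohorts.

Conversely, suppose that $\tilde P$ has bounded hazards and gives the same distribution of prevalent data. Let $\gamma=\log(p/\tilde p)$, which is Lipschitz and vanishes at 0. For integers $k\ge0$ with $l+k\le\tau$ and measurable $J$,
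$$\frac{\tilde P(T^0>l+k,\ D^0\in J)}{\tilde p(l)}=\frac{P(T^0>l+k,\ D^0\in J)}{p(l)}$$
for almost every $l\in[0,1]$. Both sides are continuous in $l$.

Taking $J$ to be the whole range shows that $\gamma$ is 1-periodic. It follows that
$$\tilde P(T^0>x,\ D^0\in J)=e^{-\gamma(x)}P(T^0>x,\ D^0\in J),\qquad0\le x\le\tau.$$
At $x=0$ this says that the death distributions agree. Hence, for almost every $u$, the product of $e^{-\gamma(x)}$ and (4) is nonincreasing along rational $x<\min(u,\tau)$, and by continuity along all such $x$. Thus $\alpha(x\mid u)+\gamma'(x)\ge0$ almost everywhere. Fubini's theorem and periodicity give $\gamma'\ge-\underline\alpha$.

Since $\gamma(0)=\gamma(1)=0$, integration gives $A(x)-A(1)\le-\gamma(x)\le A(x)$ on $[0,1]$. Both bounds are approached on $(0,1)$ by $\gamma=-A+A(1)g$, where $g$ rises linearly from 0 to 1 on a short interval at one end of $[0,1]$ and is constant elsewhere. Dominated convergence gives the endpoints for $\mu(t)$. The admissible $\gamma$ form a convex set, so all intermediate values occur. ∎

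#### B.3 Proof for Theorem 3

Let $\bar{\mathcal E}(\gamma)=E\{\mathcal E(\gamma)\}$, and define $\bar\omega$ from $\bar{\mathcal E}$ as $\omega$ was defined from $\mathcal E$.

**Lemma 3.** *Under (A1) to (A3), $E\omega(\nu)\le C\bar\omega(\nu)$. Without the screening count, $R\asymp\bar\omega(\nu_t)$, and $\hat\mu(t)$ attains this order.*

*Proof.* Repeat the proof of (6) in the Hilbert space of arrays $\phi$ for which $\phi_{ik}$ is a function of participant $i$'s dates, with squared norm $E\|\phi\|_2^2$. Writing $\Phi(x)=\sum_{i,k}\phi_{ik}I(L_i\le x<V_{ik})$, we obtain
$$\bar\omega(\nu)=\inf_\phi\Big\{\int_0^\tau|\nu((x,\tau])-E\Phi(x)|\,dx+(E\|\phi\|_2^2)^{1/2}\Big\}.$$
Independence gives $\operatorname{var}\Phi(x)\le(\tau/\eta)E\|\phi\|_2^2$. So $E\{B_\nu(\phi)+\|\phi\|_2\}$ is at most a constant times the expression in braces. By (6), $E\omega(\nu)\le C\bar\omega(\nu)$.

The upper bound on the risk now follows from Theorem 1. The lower bound is proved as in Theorem 1, since the unconditional divergence is the mean of the conditional divergence. ∎

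*Upper bound in (a).* The estimators are bounded, so assume $\sigma>0$. Let $\gamma\in\Gamma$ satisfy $\bar{\mathcal E}(\gamma)\le1$. The first appointments alone give
$$\int_0^b\!\int_{-1}^1\{\gamma(l+1+\sigma z)-\gamma(l)\}^2dz\,dl\le\frac Cn,\qquad\int_{-1}^1\gamma(1+\sigma z)^2dz\le\frac Cm.$$
Put $\kappa(z)=(1-|z|)_+$ and $\tilde\gamma(l)=\int\kappa(z)\gamma(l+1+\sigma z)\,dz$. Since $\int\kappa'=0$,
$$\tilde\gamma'(l)=-\sigma^{-1}\int\kappa'(z)\{\gamma(l+1+\sigma z)-\gamma(l)\}\,dz.$$
The Cauchy–Schwarz inequality yields
$$\|\tilde\gamma-\gamma\|_{L_2[0,b]}\le\frac C{\sqrt n},\qquad\sup_{[0,b]}|\tilde\gamma-\tilde\gamma(0)|\le\frac C{\sigma\sqrt n},\qquad|\tilde\gamma(0)|\le\frac C{\sqrt m}.$$
In particular,
$$\int_0^b|\gamma-\tilde\gamma(0)|\le C/(\sigma\sqrt n).\tag{9}$$
Averaging over $[0,h]$, where $|\gamma|\le h$, also gives
$$|\tilde\gamma(0)|\le C/(\sigma\sqrt n)+C(nh)^{-1/2}+h.$$
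Take $h=bn^{-1/3}$ and combine the two bounds on $|\tilde\gamma(0)|$ with (9). This gives
$$\bar\omega(\nu_t)\le C\{(\sigma\sqrt n)^{-1}+\min(n^{-1/3},m^{-1/2})\},$$
and Lemma 3 applies.

*Upper bound in (b).* Each $\nu_s^\circ$ has total mass zero and density bounded by 1. By (9), $\bar\omega(\nu_s^\circ)\le C/(\sigma\sqrt n)$.

Write $\lambda^\circ=\lambda-b^{-1}\int_0^b\lambda$, so that $\int\lambda\,d\nu_s^\circ=\int_0^s\lambda^\circ$. Put $F(s)=\int_0^s(\check\Lambda^\circ-\Lambda^\circ)$. The definition of $\check\Lambda$, together with (7) and Lemma 3, gives
$$E\Big\{|F(t)|+\int_0^b|F|\Big\}\le\frac C{\sigma\sqrt n},\qquad F(b)=0.$$
By (1) and (3),
$$\check\mu(t)=\int_0^te^{-\check\Lambda^\circ}\cdot\frac1n\sum_{i=1}^n\hat S(L_i)e^{\check\Lambda^\circ(L_i)}\cdot\frac nN,\qquad\mu(t)=\int_0^te^{-\Lambda^\circ}\cdot\int Se^{\Lambda^\circ}dH\cdot q.$$
All factors are bounded, so we compare them in turn.

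The first factors differ by at most $C/(\sigma\sqrt n)$ in mean, by (8).

In the second factor, replace $\hat S$ by $S$, and then replace the empirical entry distribution by $H$. The function $Se^{\check\Lambda^\circ}$ is uniformly Lipschitz, and an empirical distribution function of $j$ observations has expected uniform error $O(j^{-1/2})$. The two replacements therefore cost at most $C(m_{DO}^{-1/2}+n^{-1/2})$. The remaining difference is at most $C/(\sigma\sqrt n)$ in mean, by (8) with $s=b$ and $w=SH'$.

For the third factor, $q\ge e^{-M\tau}$ gives $E|n/N-q|\le E|N/n-1/q|\le Cn^{-1/2}$.

Hence $\check\mu(t)$ has risk at most $C\{(\sigma\sqrt n)^{-1}+m_{DO}^{-1/2}\}$. With (a), this proves the upper bound.

*The lower bound $c\min\{1,(\sigma\sqrt n)^{-1}\}$ in (a) and (b).* Consider the space of Lipschitz 1-periodic functions $\chi$ that vanish on $[-1/3,1/3]$. On this space, define the functionals $\chi\mapsto\int_0^t\chi(x)e^{-(a+a')x}dx$ for $a'=a$ and $a'=a/2$.

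These two functionals are linearly independent. Indeed, on a subinterval of $(1/3,2/3)$ that avoids the fractional part of $t$, each is integration against a positive multiple of $e^{-(a+a')x}$. So one of them is not a multiple of $\chi\mapsto\int\chi(l)e^{al}dH(l)$. Under the corresponding law $P^{a'}$ we have $S(l)/p(l)=e^{al}$, and we can fix $\chi$ with
$$\int\chi\,(S/p)\,dH=0,\qquad\int_0^t\chi p\ne0.$$

Perturb $P^{a'}$ by $\gamma=\log(1+\delta\chi)$ for small $\delta>0$. This preserves $S$, and by (1) it preserves the law of $N$. It changes $\mu(t)$ by at least $c\delta$. Incident participants contribute no energy, and each prevalent increment is $O(\delta\sigma)$. By Lemma 2, the divergence is at most $Cn\delta^2\sigma^2$. Take $\delta=c\min\{1,(\sigma\sqrt n)^{-1}\}$.

*The remaining lower bound in (a).* For $\gamma(x)=\min(x,\delta)$ with $\delta\le t$,
$$\int_0^t\gamma\ge t\delta/2,\qquad\bar{\mathcal E}(\gamma)\le C(n\delta^3+m\delta^2).\tag{10}$$
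Take $\delta=(n^{1/3}+\sqrt m)^{-1}$, rescale $\gamma$ by a constant, and apply Lemma 3.

*The remaining lower bound in (b).* Start from $P^a$. Let $g(u)=\int_0^udH/p$, which is bounded and strictly increasing on $[0,b]$. Put $\chi(u)=I(u>b/2)\{1-\beta g(u)\}$, with $\beta$ chosen so that $E\{\chi(D^0)g(D^0)\}=0$. Then $E\chi(D^0)=E\chi(D^0)^2>0$. Multiply $\chi$ by a positive constant so that $|\chi|\le1/2$.

For small $\delta$, define a law $P_1$ of $(U,D^0)$ by the likelihood ratio
$$\{1+I(U\le\delta)\chi(D^0)\}/z,\qquad z=1+\varepsilon E\chi(D^0),\qquad\varepsilon=1-e^{-a\delta}.$$
Hazards increase by a factor of at most 3, so $P_1\in\mathcal P$. Moreover,
$$zp_1(l)=p(l)+O(\delta)I(l<\delta),\qquad zS_1(l)=S(l)+\varepsilon E\{\chi(D^0)I(D^0>l)\}.$$
Thus $\mu_1(t)=\mu(t)/z+O(\delta^2)$, which differs from $\mu(t)$ by at least $c\delta$. By (1),
$$1/q_1=1/q+\varepsilon E\{\chi(D^0)g(D^0)\}+O(\delta^2)=1/q+O(\delta^2).$$
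Since $0<q<1$, the count contributes $O(n\delta^4)$ to the divergence.

A participant with $L_i\ge\delta$ has the same conditional law under $P^a$ and $P_1$. If $L_i<\delta$, the outcomes are a function of $D_i$ and $\max(U_i,V_{i1})$. Given event-free entry, the likelihood ratio of this pair is proportional to
$$1+\chi(D_i)\,I(U_i\le V_{i1})\,P^a(U\le\delta\mid L_i<U\le V_{i1}).$$
This is $1+O(\delta)$ uniformly, because $V_{i1}-L_i\ge2/3$. Such a participant contributes $O(\delta^2)$. So does each death-only participant, whose likelihood ratio before censoring is $\{1+\varepsilon\chi(D^0)\}/z$.

The total divergence is therefore at most $C\{n\delta^3+(m+m_{DO})\delta^2\}$. Taking $\delta=c(n^{1/3}+\sqrt{m+m_{DO}})^{-1}$ completes (b).

*Part (c).* The first $n$ people screened have i.i.d. entry times with density $q(S/p)H'$, which is bounded below on $[0,b]$. Given entry at $l$, the event-free indicator has mean $r(l)=p(l)/S(l)$, a uniformly Lipschitz function. Let $\hat r(x)$ be the indicator of the person whose entry time is nearest to $x$.

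Given the entry times, the absolute bias and the variance of $\int_0^tS\hat r$ are each at most $C$ times the sum of the squared spacings in $[0,b]$. That sum has mean $O(1/n)$. Replacing $S$ by $\hat S$ adds an error of order $m_{DO}^{-1/2}$, so $\int_0^t\hat S\hat r$ has the stated risk. ∎

#### B.4 Proof for Theorem 4

By Lemma 3, it suffices to bound $\bar\omega(\nu_t)$.

*Lower bounds.* The additive group generated by the $v_k$ is free of rank $d$. Rescale time so that it has a basis $1,\theta_1,\dots,\theta_{d-1}$. For 1-periodic $\gamma$, the triangle inequality gives
$$\bar{\mathcal E}(\gamma)\le Cn\sum_{r=1}^{d-1}\int_0^1\{\gamma(x+\theta_r)-\gamma(x)\}^2dx.\tag{11}$$
In each case we exhibit $\gamma\in\Gamma$ with $\bar{\mathcal E}(\gamma)\le C$ and $\int_0^t\gamma\ge c\epsilon_n$.

For $d=1$, take $\gamma(x)=\|x\|$. For $d\ge4$, use (10) with $\delta=n^{-1/3}$.

For $d=2$, let $J=\lceil n^{1/4}\rceil$. Dirichlet's theorem gives $1\le j\le J$ with $\|j\theta_1\|\le1/J$. Take $\gamma(x)=\|jx\|/J$. Then (11) is at most $Cn/J^4$, and $\int_0^t\gamma\ge c/J$ uniformly in $j$.

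For $d=3$, let $\delta=\epsilon_n$ and $J=\delta^{-1/3}$. For $z\in\mathbb Z^2$, put $\zeta(z)=\{1-\log(1+|z|)/\log J\}_+$. Define
$$f(x)=\max_{z\in\mathbb Z^2}\{\delta\zeta(z)-\|x-z\cdot\theta\|\}_+,\qquad\gamma=\delta-f.$$
Then $\gamma$ is nonnegative, periodic, and in $\Gamma$. The support of $f$ has measure $O(J^2\delta)=o(1)$ in each period, so $\int_0^t\gamma\ge c\delta$.

Shifting $x$ by $\theta_r$ has the effect of replacing $\zeta(z)$ by $\zeta(z+u_r)$, where $u_r$ is the $r$th unit vector. Each term in the maximum then changes by at most $\delta|\zeta(z+u_r)-\zeta(z)|$, and only on a set of measure at most $2\delta$ per period. Therefore
$$\int_0^1\{f(x+\theta_r)-f(x)\}^2dx\le2\delta^3\sum_z\{\zeta(z+u_r)-\zeta(z)\}^2\le\frac{C\delta^3}{\log^2J}\sum_{|z|\le J+1}\frac1{(1+|z|)^2}\le\frac{C\delta^3}{\log J}.$$
This is $O(1/n)$, as required by (11).

*Upper bounds.* Rescale time so that $w_1=1$, and put $\theta=(w_2,\dots,w_{d_0})$. Let $\gamma\in\Gamma$ satisfy $\bar{\mathcal E}(\gamma)\le1$. Let $\bar\gamma$ be the periodic extension of its restriction to $[0,1)$, with Fourier coefficients $c_j$.

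Telescoping the increments of length 1 gives $\|\gamma-\bar\gamma\|_{L_2[0,b+1]}^2\le C/n$. Since every $w_k\le b$, it follows that $\int_0^1\{\bar\gamma(l+w_k)-\bar\gamma(l)\}^2dl\le C/n$. By Parseval's identity,
$$\sum_{j\ne0}|c_j|^2\|j\theta\|^2\le C/n.\tag{12}$$

The points $j\theta$, $0\le j\le J$, are $cJ^{-1/(d_0-1)}$-separated in the torus of dimension $d_0-1$. By comparing volumes, the $i$th smallest of $\|\theta\|,\dots,\|J\theta\|$ is at least $c(i/J)^{1/(d_0-1)}$. Hence
$$\sum_{j=1}^J\|j\theta\|^{-2}\le CQ(J),\qquad Q(J)=\begin{cases}J^2,&d_0=2,\\ J\log(2J),&d_0=3,\\ J,&d_0=4.\end{cases}$$
Since $Q(2J)\le4Q(J)$, summing over dyadic blocks gives
$$\sum_{j\ne0}\min\{1,(J/|j|)^4\}\,\|j\theta\|^{-2}\le CQ(J).\tag{13}$$

Fix $x\in[0,b]$, and let $\kappa_x$ be the symmetric triangular probability density on $[x,x+1/J]$. Then
$$\Big|\gamma(x)-\int\kappa_x\gamma\Big|\le1/J,\qquad\Big|\int\kappa_x(\gamma-\bar\gamma)\Big|\le C(J/n)^{1/2}.$$
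The Fourier transform of $\kappa_x$ at $j$ has modulus at most $\min\{1,(J/|j|)^2\}$. So (12), (13), and the Cauchy–Schwarz inequality give $|\int\kappa_x\bar\gamma-c_0|\le C\{Q(J)/n\}^{1/2}$.

Apply these three bounds at $x$ and at 0, where $\gamma$ vanishes, to obtain
$$\sup_{[0,b]}|\gamma|\le C\big[J^{-1}+\{Q(J)/n\}^{1/2}\big].$$
Taking $J=\lceil1/\epsilon_n\rceil$ gives $\bar\omega(\nu_t)\le C\epsilon_n$. ∎
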